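# ON THE ASYMPTOTICS OF CONSTRAINED LOCAL M-ESTIMATORS WITHOUT NEAR CONVEXITY

Claude

*Autonomous unpublished manuscript*

We study locally optimal solutions of an M-estimation problem over a closed set $S\subset\mathbb R^d$. Shapiro (2000) proved that near convexity of $S$ makes any two $\sqrt n$-consistent local M-estimators asymptotically equivalent, provided that the true value is a nondegenerate unconstrained minimizer of the limiting criterion and a stochastic differentiability condition holds. We show that this conclusion holds for all such criteria if and only if $S$ is Clarke regular and nearly radial at the true value. The second property is automatic for semialgebraic sets and, more generally, for sets definable in an o-minimal structure. For definable sets we also find, with no regularity condition on $S$, the joint limit distribution of the number and the positions of all local M-estimators near the true value. Here we assume twice continuously differentiable criteria with uniformly convergent Hessians, quadratic growth on $S$, and a limiting score that has a density. In that setting, at a nondegenerate unconstrained minimizer, near convexity already makes the local M-estimator unique with probability tending to one.

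*AMS subject classification.* 62F12, 49J53.
*Key words and phrases.* Constrained M-estimation, local minimizers, Clarke regularity, nearly radial sets, semialgebraic sets, singular models.

**1. Introduction.** This paper concerns local M-estimators, that is, locally optimal solutions of an estimation problem, when the parameter set $S$ is neither smooth nor convex near the true value $\theta_0$. When $\theta_0$ is an unconstrained minimizer of the limiting criterion, the asymptotics of globally optimal solutions are governed by an approximating cone [Chernoff (1954), Geyer (1994)], and every semialgebraic set has such a cone [Drton (2009)]. Local solutions, which are what a descent algorithm finds, depend on finer features of $S$.

Geyer (1994) asserted that Clarke regularity of $S$ at $\theta_0$ makes all $\sqrt n$-consistent local M-estimators asymptotically equivalent. Shapiro (2000) gave a counterexample and proved two positive results. If $S$ is nearly convex, two such estimators differ by $o_p(n^{-1/2})$ (his Theorem 3.2). If $S$ is prox-regular and the criterion is smooth, two strongly consistent local M-estimators eventually coincide (his Theorem 3.1). These appear to be the weakest conditions on $S$ known to give these conclusions. Other limit theorems for constrained solutions assume convexity [Brunel (2025)], or single valuedness of a solution mapping or of its derivative [King and Rockafellar (1993), Davis, Drusvyatskiy and Jiang (2024)].

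We first determine exactly which sets can replace the nearly convex ones in Shapiro's Theorem 3.2. They are the sets that are Clarke regular and nearly radial, in the sense of Lewis and Pang (2009), at $\theta_0$ (Theorems 3.1 and 3.3). In particular, under Shapiro's stochastic assumptions, Geyer's assertion is correct for all semialgebraic sets. Near radiality has a meaning of its own. For criteria satisfying a condition of Huber's type, it is exactly what is needed for consistency of local M-estimators to imply $\sqrt n$-consistency (Theorems 3.2 and 3.3).

We then describe what happens without any regularity condition. Suppose that $S$ is definable in an o-minimal structure, the criteria are smooth with uniformly convergent Hessians, the limiting criterion grows quadratically on $S$, and the limiting score has a density. We show that the whole set of local M-estimators in a fixed neighborhood of $\theta_0$, counted with multiplicity, has a limit distribution (Theorem 3.4). The limit is in general not determined by the tangent cone. The gradient of the limiting criterion need not vanish at $\theta_0$, so misspecified constraints are covered. When $\theta_0$ is a nondegenerate unconstrained minimizer, we deduce in this setting that near convexity can replace prox-regularity as a condition for uniqueness with probability tending to one (Corollary 3.1).

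The closest antecedents of this second part are deterministic. Drusvyatskiy and Ioffe (2015) related quadratic growth of a semialgebraic function to stability of its critical points. Drusvyatskiy, Ioffe and Lewis (2016) showed that, after a generic linear perturbation, the critical points form finitely many smooth branches and the local minimizers are strong. In our problem the perturbation shrinks to a point that may be nongeneric, and it has a random nonlinear part that need not be definable. We therefore need estimates that are uniform in the scale of the perturbation.

Our notation is as follows. The set $S\subset\mathbb R^d$ is always closed. The contingent cone $T_S(x)$ at $x\in S$ consists of all limits of $(x_k-x)/t_k$ with $x_k\in S$ and $t_k\downarrow0$. Its polar $N_S(x)$ is a closed convex cone, and $y\in N_S(x)$ iff $\langle y,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in S$. We write $\overline N_S(x)$ for the set of limits of vectors $y_k\in N_S(x_k)$ with $S\ni x_k\to x$. The multifunction $\overline N_S$ has a closed graph. The set $S$ is *Clarke regular* at $x$ iff $\overline N_S(x)=N_S(x)$, and then $T_S(x)$ is convex. If $x$ is a local minimizer over $S$ of a locally Lipschitz function $f$, then
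$$0\in\partial f(x)+\overline N_S(x),\tag{1.1}$$
where $\partial f$ is the generalized gradient of Clarke (1983). If $f$ is differentiable, a local minimizer is *stationary*, that is, $-\nabla f(x)\in N_S(x)$. For these facts see Rockafellar and Wets [(1998), Chapters 6 and 8].

The set $S$ is *nearly convex* at $x_0$ [Shapiro and Al-Khayyal (1993)] if for every $\varepsilon>0$ there is a neighborhood $V$ of $x_0$ such that
$$\operatorname{dist}(x'-x,T_S(x))\le\varepsilon\|x'-x\|\quad\text{for all }x,x'\in S\cap V.\tag{1.2}$$
It is *prox-regular* at $x_0$ if the left-hand side is $O(\|x'-x\|^2)$ near $x_0$. The symbol "$\Rightarrow$" stands for convergence in distribution. Where measurability is in doubt, $o_p$ and $O_p$ refer to outer probability, and "with probability tending to one" refers to inner probability.

**2. Nearly radial and definable sets.** In this section the reference point is the origin, and $0\in S$. The simplest estimation problem is that of a normal mean known to lie in $S$, with identity covariance matrix and true value $0$. If $\overline X$ is the sample mean, the local maximum likelihood estimators are the local solutions of
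$$\min_{x\in S}\|\overline X-x\|^2.\tag{2.1}$$

EXAMPLE 2.1. Let $S\subset\mathbb R^2$ be the union of the parabolas $x_2=x_1^2$ and $x_2=-x_1^2$. The cone $N_S(0)$ is the vertical axis, which contains all limits of nearby normals, so $S$ is Clarke regular at $0$. The points $x=(s,s^2)$ and $x'=(s,-s^2)$ show that $S$ is not nearly convex at $0$. If $|\overline X_2|<1/2$, the objective in (2.1) is a strictly convex function of $x_1$ on each parabola. If also $\overline X_1\ne0$, neither minimum is at the origin, so there are exactly two local solutions. Both equal $(\overline X_1,0)+O_p(n^{-1})$, and hence they are asymptotically equivalent.

In this example (1.2) fails for pairs of points that are much closer to each other than to the origin. Such pairs cannot be distinguished on the scale $n^{-1/2}$. This suggests two relaxations of (1.2). The first is taken from Lewis and Pang (2009).

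DEFINITION 2.1. The set $S$ is *nearly radial* at $x_0\in S$ if $\operatorname{dist}(x_0-x,T_S(x))=o(\|x-x_0\|)$ as $S\ni x\to x_0$.

CONDITION (C). The function
$$\kappa(r):=r^{-1}\sup\big\{\langle y,x'-x\rangle:\ x,x'\in S,\ \|x\|\le r,\ \|x'\|\le r,\ y\in\overline N_S(x),\ \|y\|\le1\big\}$$
tends to zero as $r\downarrow0$.

PROPOSITION 2.1. *The following hold*:

(i) *$S$ is nearly radial at $0$ iff for every $\varepsilon>0$ there is an open neighborhood $V$ of $0$ such that*
$$-\langle y,x\rangle\le\varepsilon\|y\|\|x\|\quad\text{for all }x\in S\cap V,\ y\in N_S(x).\tag{2.2}$$
*In that case* (2.2) *also holds for $y\in\overline N_S(x)$.*

(ii) *Condition* (C) *holds iff $S$ is Clarke regular and nearly radial at $0$.*

(iii) *If $S$ is nearly convex at $0$, then Condition* (C) *holds.*

PROOF. For any $w\in\mathbb R^d$,
$$\langle y,w\rangle\le\|y\|\operatorname{dist}(w,T_S(x))\quad\text{if }y\in N_S(x).\tag{2.3}$$
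Thus near radiality implies (2.2), and (2.2) extends to $\overline N_S(x)$ by passing to limits. Assertion (iii) follows from (1.2) in the same way.

Suppose that (2.2) holds, and let $x\in S\cap V$ and $w:=-x$. For $s>0$ let $p_s$ be a point of $S$ nearest to $x+sw$. Then $y_s:=(x+sw-p_s)/s\in N_S(p_s)$, and by the definition of the contingent cone $\liminf_{s\downarrow0}\|y_s\|=\operatorname{dist}(w,T_S(x))$. Let $y$ be a limit of $y_s$ along a sequence realizing this lower limit. Then $y\in\overline N_S(x)$, and $w-y$ is a point of the cone $T_S(x)$ nearest to $w$. Hence $\langle y,w-y\rangle=0$, and $\|y\|^2=\langle y,w\rangle\le\varepsilon\|y\|\|x\|$. This proves (i).

Suppose that Condition (C) holds. Taking $x'=0$ and $r=\|x\|$ gives (2.2). Taking $x=0$ and $r=\|x'\|$ gives $\overline N_S(0)\subset N_S(0)$.

Conversely, let $S$ be Clarke regular and nearly radial at $0$. Let $r_k\downarrow0$, and let $x_k,x_k',y_k$ be admissible in the definition of $\kappa(r_k)$. Every subsequence has a further subsequence along which $y_k\to y$ and $x_k'/r_k\to h$. Then $y\in\overline N_S(0)=N_S(0)$ and $h\in T_S(0)$, so $\lim\langle y_k,x_k'\rangle/r_k\le0$. By (2.2), also $\limsup\langle y_k,-x_k\rangle/r_k\le0$. Since $\kappa\ge0$, Condition (C) follows. □

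Inequality (2.2) is a one-sided form of the semismooth\* property of Gfrerer and Outrata (2021). Assertion (ii) is close in spirit to the relations between submonotonicity, regularity and semismoothness of Lipschitz functions in Spingarn (1981). The set of Example 2.1 satisfies Condition (C), so the converse of (iii) is false. The counterexample in Shapiro [(2000), Example 2.1] has the normal $(-1,0)$ at points of the positive horizontal axis tending to $0$, so it is not nearly radial.

For $S$ Clarke regular at $0$ and a positive definite matrix $H$, define
$$\Pi(z):=\operatorname*{arg\,min}_{u\in T_S(0)}\big\{\tfrac12\langle u,Hu\rangle-\langle z,u\rangle\big\}.\tag{2.4}$$
This is the projection of $H^{-1}z$ onto a closed convex cone in the metric given by $H$, so $\Pi$ is single valued and continuous.

PROPOSITION 2.2. *Suppose that Condition* (C) *holds and $H$ is positive definite. Let $t_k\downarrow0$, and let $u_k$ and $z_k$ be bounded sequences with $t_ku_k\in S$ and $\operatorname{dist}(z_k-Hu_k,\overline N_S(t_ku_k))\to0$. Then $u_k-\Pi(z_k)\to0$.*

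PROOF. We may assume that $u_k\to u$ and $z_k\to z$. Then $u\in T_S(0)$, and $y:=z-Hu$ is a limit of vectors in $\overline N_S(t_ku_k)$. Clarke regularity gives $y\in N_S(0)$, and (2.2) gives $\langle y,u\rangle\ge0$. Hence $\langle Hu-z,v-u\rangle\ge0$ for all $v\in T_S(0)$, which means that $u=\Pi(z)$. □

Without Clarke regularity, even a very simple set can have local solutions that the tangent cone does not reveal.

EXAMPLE 2.2. Let $S:=\{x\in\mathbb R^2:|x_2|\ge x_1^2\}$, so that $T_S(0)=\mathbb R^2$. The set $S$ is the union of two closed convex sets that meet only at $0$. If $\overline X_1\ne0$, the projections of $\overline X$ onto these sets differ from $0$, and they are the only local solutions of (2.1). After multiplication by $n^{1/2}$ they converge in distribution, as an unordered pair, to $Z$ and $(Z_1,0)$, where $Z\sim N(0,I_2)$.

We now show that a description of this kind exists for a large class of sets. An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^k$, called *definable*, that contains the semialgebraic sets, is closed under Boolean operations, products and coordinate projections, and whose members in $\mathbb R$ are finite unions of points and intervals. The semialgebraic sets form such a structure. A larger one contains all bounded subanalytic sets and the graph of the exponential function.

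We fix one structure. A mapping is definable if its graph is. Anything described by a first-order formula in definable sets is definable; an example is the graph of $N_S$ for definable $S$. We use the following facts [van den Dries and Miller (1996), van den Dries (1998)].

(D1) A definable function on $(0,a)$ is monotone and $C^1$ on some interval $(0,a')$. A definable multifunction with nonempty values has a definable selection.

(D2) The fibers of a definable set $E\subset\mathbb R^k\times\mathbb R^l$ over points of $\mathbb R^k$ have a bounded number of connected components.

(D3) Definable mappings do not increase dimension. If all nonempty fibers of $E$ have dimension $i$, then $\dim E$ equals $i$ plus the dimension of the projection of $E$. Definable sets of dimension zero are finite.

(D4) Given finitely many definable subsets of $\mathbb R^k$ and definable functions on them, there is a finite cylindrical decomposition of $\mathbb R^k$ into cells such that each given set is a union of cells and each function is $C^1$ on the cells in its domain. The cells are definable $C^1$ manifolds.

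From here through Proposition 2.5, $S$ is definable and
$$q(x):=\langle g,x\rangle+\tfrac12\langle x,Hx\rangle,$$
where $g\in\mathbb R^d$ and $H$ is symmetric, possibly indefinite. We assume that for some $c>0$,
$$q(x)\ge c\|x\|^2\quad\text{for all }x\in S\text{ near }0.\tag{2.5}$$
For semialgebraic sets, assertion (i) below is in Lewis and Pang (2009), and (ii) is, apart from the constant, a case of Drusvyatskiy and Ioffe [(2015), Theorem 3.1]. We include a short proof along their lines.

PROPOSITION 2.3. (i) *A definable set $S$ is nearly radial at $0$.*

(ii) *Under* (2.5) *there is $\delta>0$ such that, for all $x\in S$ with $\|x\|\le\delta$, inequality* (2.5) *holds and*
$$\operatorname{dist}(-\nabla q(x),N_S(x))\ge c\|x\|.\tag{2.6}$$

PROOF. Suppose that (2.2), for some $\varepsilon$, or (2.6) is violated at points arbitrarily close to $0$. The norms of these points form a definable set, which therefore contains an interval $(0,a)$. By (D1) there are definable curves $x(s)\in S$ and $y(s)\in N_S(x(s))$, with $\|x(s)\|=s$, that exhibit the violation and are $C^1$ for small $s$. Since $\pm\dot x(s)\in T_S(x(s))$, we have $\langle y(s),\dot x(s)\rangle=0$.

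By (D1) each coordinate of $\dot x(s)$ has a limit in $[-\infty,\infty]$ as $s\downarrow0$. By l'Hôpital's rule, $\dot x(s)$ and $x(s)/s$ then converge to the same unit vector. Consequently $\langle y(s),x(s)\rangle=o(s)\|y(s)\|$, and (2.2) cannot be violated along the curve.

If $\|\nabla q(x(s))+y(s)\|<cs$ along the curve, then
$$\frac{d}{ds}q(x(s))=\langle\nabla q(x(s))+y(s),\dot x(s)\rangle\le cs(1+o(1)).$$
Integration gives $q(x(s))\le cs^2(\tfrac12+o(1))$, contrary to (2.5). □

Fix such a $\delta$. For $z\in\mathbb R^d$ and $t>0$ put $S_t:=t^{-1}S$, and consider the problem
$$\min_{u\in S_t}\ q_{z,t}(u),\qquad q_{z,t}(u):=t^{-2}q(tu)-\langle z,u\rangle.\tag{2.7}$$
For $g=0$, $H=I_d$, $t=n^{-1/2}$ and $z=n^{1/2}\overline X$, this is a rescaling of (2.1). Let $\Sigma(z,t)$ be the set of stationary points $u$ of (2.7) with $\|tu\|<\delta$. Stationarity means that $tz-\nabla q(tu)\in N_S(tu)$, so by (2.6),
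$$\|u\|\le\|z\|/c\quad\text{for all }u\in\Sigma(z,t).\tag{2.8}$$
For a function $G$ and a point $u\in S_t$ let
$$\mu_t(G,u):=\liminf_{S_t\setminus\{u\}\ni v\to u}\frac{2\{G(v)-G(u)\}}{\|v-u\|^2},$$
with the value $+\infty$ if $u$ is isolated. If this quantity is positive, then $u$ is a strict local minimizer of $G$ over $S_t$. If it is negative, then $u$ is not a local minimizer. By a *box at* $\bar z$ we mean a set $B\times(0,t_0)$, where $B$ is an open ball containing $\bar z$ and $t_0>0$.

DEFINITION 2.2. A point $\bar z\in\mathbb R^d$ is *generic* if there are a box $B\times(0,t_0)$ at $\bar z$, a constant $K>0$, integers $1\le\nu\le m$, and definable mappings $u_1,\dots,u_m$ from the box to $\mathbb R^d$, such that for all $(z,t)$ in the box:

(a) The points $u_1(z,t),\dots,u_m(z,t)$ are distinct and form $\Sigma(z,t)$, and the first $\nu$ of them are in lexicographic order.

(b) Each $u_j(\cdot,t)$ is Lipschitz continuous on $B$ with constant $K$.

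(c) $\mu_t(q_{z,t},u_j(z,t))$ is at least $1/K$ for $j\le\nu$, and at most $-1/K$ for $j>\nu$.

It is essential that $K$ does not depend on $t$.

PROPOSITION 2.4. *If $S$ is definable and* (2.5) *holds, then the generic points form an open set whose complement has Lebesgue measure zero. The number $m$ is bounded on this set.*

PROOF. Openness is clear from the definition. We use the following consequence of (D4). In a cell decomposition of $\mathbb R^d\times\mathbb R$ compatible with $\{t>0\}$, almost every $\bar z$ lies in an open cell $C$ of the induced decomposition of $\mathbb R^d$. One of the cells above $C$ has the form $\{(z,t):z\in C,\ 0<t<\tau(z)\}$, where $\tau$ is continuous and positive or is identically $+\infty$. Thus *almost every $\bar z$ has a box contained in a single cell.* In particular, given a definable set $E$, almost every $\bar z$ has a box that is contained in $E$ or disjoint from $E$.

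We start with (a). Partition $S$ into finitely many cells. At a point $x$ of a cell of dimension $i$, the cone $N_S(x)$ is orthogonal to the tangent space of the cell, so it has dimension at most $d-i$. By (D3) the graph of $N_S$ has dimension at most $d$. The graph of $\Sigma$ is contained in the image of $\operatorname{graph}N_S\times(0,\infty)$ under
$$(x,y,t)\mapsto\big((y+\nabla q(x))/t,\ t,\ x/t\big),$$
so it has dimension at most $d+1$. Hence the definable set of those $(z,t)$ for which $\Sigma(z,t)$ is infinite has dimension at most $d$, and contains no box.

By (D2) the finite sets $\Sigma(z,t)$ have bounded cardinality. Their elements, listed lexicographically, are definable functions of $(z,t)$. Therefore almost every $\bar z$ has a box on which the cardinality is a constant $m$, these functions $u_j$ are $C^1$, and each inequality $\mu_t(q_{z,t},u_j(z,t))>0$ holds everywhere or nowhere. Let $\nu$ be the number of indices for which it holds, and list these indices first, keeping their order.

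We next prove (b). Generic derivative bounds of this kind are familiar from stratification theory [cf. Loi (1998)], and here a direct argument is available. Countably many of the boxes just found have balls covering almost all of $\mathbb R^d$, so we work in one of them, $B\times(0,t_0)$. Let $f$ be a coordinate of some $u_j$. By (2.8), $|f|\le A$ on the box for some constant $A$. Fix $i\le d$, and for $\lambda>0$ let $E_\lambda$ be the part of the box where $|\partial f/\partial z_i|>\lambda$.

By (D2) there is $J$, independent of $\lambda$, such that every line parallel to the $z_i$-axis meets $E_\lambda$ in at most $J$ intervals. On each interval the derivative has constant sign, so the interval has length at most $2A/\lambda$. By Fubini's theorem, the sections $E_\lambda(t)\subset B$ have measure at most $A'/\lambda$, with $A'$ independent of $t$ and $\lambda$. A point having a box contained in $E_\lambda$ belongs to $E_\lambda(1/l)$ for all large integers $l$. By Fatou's lemma, such points lie in a set of measure at most $A'/\lambda$. Almost every other point of $B$ has a box disjoint from $E_\lambda$.

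Letting $\lambda\to\infty$, we find that almost every point of $B$ has a box on which $\partial f/\partial z_i$ is bounded. There are finitely many choices of $f$ and $i$, so (b) holds on a smaller box at almost every point.

To prove (c), fix $(z,t)$ in such a box, and put $u:=u_j(z,t)$ and $\mu:=\mu_t(q_{z,t},u)$. It suffices to show that $|\mu|\ge1/K$, and we may suppose that $\mu$ is finite. Let
$$\psi(v):=q_{z,t}(v)-q_{z,t}(u)-\tfrac12\mu\|v-u\|^2.$$
There are $w_k\in S_t$ with $0<h_k:=\|w_k-u\|\to0$ and $\psi(w_k)=o(h_k^2)$. Moreover, $\psi(v)\ge-o(h_k^2)$ uniformly over $v\in S_t$ with $\|v-u\|\le2h_k$. Let $v_k$ minimize $\psi(v)+\frac12\|v-w_k\|^2$ over $v\in S_t$ with $\|v-w_k\|\le h_k$. Then
$$\tfrac12\|v_k-w_k\|^2\le\psi(w_k)-\psi(v_k)\le o(h_k^2).$$
Thus the ball constraint is inactive for large $k$, and the first-order condition says that
$$v_k\in\Sigma(z_k,t),\qquad z_k:=z+\mu(v_k-u)-(v_k-w_k).$$
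Now $z_k\to z$ and $v_k\to u$, while the mappings $u_1(\cdot,t),\dots,u_m(\cdot,t)$ are continuous and have distinct values at $z$. Hence $v_k=u_j(z_k,t)$ for large $k$. By (b),
$$(1+o(1))h_k=\|v_k-u\|\le K\|z_k-z\|\le K(|\mu|+o(1))h_k,$$
so $|\mu|\ge1/K$.

Finally, $q_{z,t}(0)=0$, and $q_{z,t}(u)\ge c\|u\|^2-\|z\|\|u\|$ for $u\in S_t$ with $\|tu\|\le\delta$. For small $t$, a minimizer over this compact set therefore satisfies $\|tu\|<\delta$, and is a local solution of (2.7). By (c), $\nu\ge1$. □

For generic $z$ and small $t$, the points $u_1(z,t),\dots,u_\nu(z,t)$ are exactly the local solutions of (2.7) with $\|tu\|<\delta$, in lexicographic order. We denote their number by $\nu(z)$ and put
$$\pi_j(z):=\lim_{t\downarrow0}u_j(z,t),\qquad j=1,\dots,\nu(z).\tag{2.9}$$
The limits exist by (D1) and (2.8), and they need not be distinct. On the set of generic points, $\nu$ is locally constant and, by (b), the $\pi_j$ are locally Lipschitz continuous. These objects depend only on $g$, $H$ and the part of $S$ near $0$.

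PROPOSITION 2.5. *Suppose that $S$ is definable, $g=0$, $H$ is positive definite, and $\bar z$ is generic. Then*:

(i) *If $S$ is Clarke regular at $0$, then $\pi_j(\bar z)=\Pi(\bar z)$ for all $j$.*

(ii) *If $S$ is nearly convex at $0$, then $\nu(\bar z)=1$.*

PROOF. Stationarity now reads $z-Hu\in N_S(tu)$. Assertion (i) therefore follows from Propositions 2.3(i), 2.1(ii) and 2.2.

For (ii) we show that $m=1$. Suppose that $m\ge2$, and let $D\subset B$ be a closed ball with center $\bar z$ and radius $\rho>0$. Put $a:=u_1(\bar z,t)$ and $b(z):=u_2(z,t)$. By (2.8) these points, and the normals $\bar z-Ha$ and $z-Hb(z)$, are bounded uniformly in $t$ and $z\in D$. By (1.2) and (2.3) we can fix $t$ so small that, for all $z\in D$,
$$\langle\bar z-Ha,b(z)-a\rangle\le\tfrac\rho4\|b(z)-a\|,\qquad\langle z-Hb(z),a-b(z)\rangle\le\tfrac\rho4\|b(z)-a\|.$$
Adding these inequalities and using that $H$ is positive definite, we obtain
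$$\langle\bar z-z,b(z)-a\rangle\le\tfrac\rho2\|b(z)-a\|.\tag{2.10}$$
If $b(z)\ne a$ throughout $D$, then by Brouwer's theorem the continuous mapping
$$z\mapsto\bar z-\rho\,\frac{b(z)-a}{\|b(z)-a\|}$$
has a fixed point in $D$. There the left-hand side of (2.10) equals $\rho\|b(z)-a\|$, which is impossible. Hence $b(z')=a$ for some $z'\in D$.

Both $\bar z-Ha$ and $z'-Ha$ then belong to the convex cone $N_S(ta)$. Consequently $a\in\Sigma(z,t)$ for every $z$ in the segment $[\bar z,z']$. The sets $\{z\in[\bar z,z']:u_j(z,t)=a\}$, $j=1,\dots,m$, are closed and disjoint, and they cover the segment. The first contains $\bar z$ and the second contains $z'$. This contradicts the connectedness of the segment. □

Example 2.1 shows that Clarke regularity does not suffice in (ii). On the other hand, for a particular $H$ one can have $\nu=1$ without Clarke regularity.

EXAMPLE 2.3. Let $S$ be the set of $k\times l$ matrices of rank at most $r$, where $1\le r<\min(k,l)$, and take as reference point a matrix $x_0$ of rank less than $r$. Every matrix of rank one is tangent to $S$ at $x_0$, so $N_S(x_0)=\{0\}$. Nearby matrices of rank $r$ have nonzero normals, and hence $S$ is not Clarke regular at $x_0$.

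Let $g=0$ and $\langle x,Hx\rangle=\|PxQ\|^2$, with the Frobenius norm and nonsingular $P$ and $Q$, as in reduced rank regression. In the variable $U=P(x_0+tu)Q$, problem (2.7) is that of minimizing $\|Y-U\|$ over $U\in S$, where $Y$ is an invertible affine function of $z$. Every box contains a point for which the singular values of $Y$ are positive and distinct.

It is well known that there is then only one local solution, and we recall why. A local solution $U$ has rank $r$, since otherwise $Y-U\in N_S(U)=\{0\}$. It satisfies $(Y-U)U^T=0$ and $U^T(Y-U)=0$, so it is a sum of $r$ terms of the singular value decomposition of $Y$. If an omitted term had a larger singular value than an included one, then rotating the included pair of singular vectors toward the omitted pair would decrease $\|Y-U\|$. Therefore $\nu(z)=1$ at every generic point.

**3. Asymptotics of local M-estimators.** Let $F_n$ be real-valued random functions, defined on $S$ and on a neighborhood of $\theta_0\in S$, and let $F$ be a deterministic function playing the role of their limit. A *local M-estimator* is a sequence of locally optimal solutions of
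$$\min_{\theta\in S}F_n(\theta).\tag{3.1}$$
We write $H:=\nabla^2F(\theta_0)$ and apply the constructions of Section 2 to $S-\theta_0$. In the proofs we take $\theta_0=0$.

THEOREM 3.1. *Suppose that*:

(i) *$S$ is Clarke regular and nearly radial at $\theta_0$.*

(ii) *$\hat\theta_n$ and $\tilde\theta_n$ are local M-estimators, and both equal $\theta_0+O_p(n^{-1/2})$.*

(iii) *$F$ is twice continuously differentiable on an open neighborhood $V$ of $\theta_0$, $\nabla F(\theta_0)=0$, and $H$ is positive definite.*

(iv) *W.p.1 the functions $F_n$ are Lipschitz continuous on $V$, and any $\hat v_n\in\partial F_n(\hat\theta_n)$ and $\tilde v_n\in\partial F_n(\tilde\theta_n)$ are $O_p(n^{-1/2})$ and satisfy*
$$\hat v_n-\tilde v_n=\nabla F(\hat\theta_n)-\nabla F(\tilde\theta_n)+o_p(n^{-1/2}).\tag{3.2}$$

*Then $\hat\theta_n-\tilde\theta_n=o_p(n^{-1/2})$.*

PROOF. We follow the monotonicity argument of Shapiro (2000), with Condition (C) in place of near convexity. With probability tending to one both estimators lie in $V$, and by (1.1) we can then choose $\hat v_n$ and $\tilde v_n$ with $-\hat v_n\in\overline N_S(\hat\theta_n)$ and $-\tilde v_n\in\overline N_S(\tilde\theta_n)$. Put $\Delta_n:=\hat\theta_n-\tilde\theta_n$ and $r_n:=\max\{\|\hat\theta_n\|,\|\tilde\theta_n\|,n^{-1/2}\}$. By Proposition 2.1(ii),
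$$\langle\hat v_n-\tilde v_n,\Delta_n\rangle\le r_n\kappa(r_n)\big(\|\hat v_n\|+\|\tilde v_n\|\big)=o_p(n^{-1}).$$
By (ii), (iii) and (3.2), the left-hand side is $\langle H\Delta_n,\Delta_n\rangle+o_p(n^{-1})$. Hence $\|\Delta_n\|^2=o_p(n^{-1})$. □

Assumptions (ii)–(iv) are those of Shapiro [(2000), Theorem 3.2], while (i) is strictly weaker than near convexity. Say that $S$ is *definable near* $\theta_0$ if its intersection with some closed ball centered at $\theta_0$ is definable. By Proposition 2.3(i), for such sets (i) is just Clarke regularity.

To dispense with $\sqrt n$-consistency we use a uniform version of (iv), of the type introduced by Huber (1967).

CONDITION (H). W.p.1 the functions $F_n$ are Lipschitz continuous on $V$, and there are random vectors $Z_n=O_p(1)$ such that, for every sequence $\delta_n\downarrow0$,
$$\sup_{\|\theta-\theta_0\|\le\delta_n}\ \sup_{v\in\partial F_n(\theta)}\frac{\|v-H(\theta-\theta_0)+n^{-1/2}Z_n\|}{n^{-1/2}+\|\theta-\theta_0\|}=o_p(1).$$

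Together with (iii), this implies (iv) for any two $\sqrt n$-consistent estimators.

THEOREM 3.2. *Suppose that assumption* (iii) *of Theorem* 3.1 *and Condition* (H) *hold, and let $\hat\theta_n$ be a consistent local M-estimator. If $S$ is nearly radial at $\theta_0$, then $\hat\theta_n$ is $\sqrt n$-consistent. If $S$ is also Clarke regular at $\theta_0$, then*
$$n^{1/2}(\hat\theta_n-\theta_0)=\Pi(Z_n)+o_p(1).\tag{3.3}$$

PROOF. Put $u_n:=n^{1/2}\hat\theta_n$. There is $\delta_n\downarrow0$ such that $\|\hat\theta_n\|\le\delta_n$ with probability tending to one. On that event, for large $n$, (1.1) and Condition (H) provide $y_n\in\overline N_S(\hat\theta_n)$ with
$$\|y_n-Z_n+Hu_n\|=o_p(1)(1+\|u_n\|).\tag{3.4}$$
By (2.2), $-\langle y_n,u_n\rangle\le o_p(1)\|y_n\|\|u_n\|$. If $\alpha>0$ is the smallest eigenvalue of $H$, it follows that
$$\alpha\|u_n\|\le\|Z_n\|+o_p(1)(1+\|u_n\|).$$
Thus $u_n=O_p(1)$. Now (3.4) shows that $\operatorname{dist}(Z_n-Hu_n,\overline N_S(\hat\theta_n))=o_p(1)$. Since $u_n$ and $Z_n$ are bounded in probability, Proposition 2.2 gives (3.3). □

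We now show that the conditions on $S$ in these two theorems cannot be weakened.

THEOREM 3.3. *Suppose that $S$ is not Clarke regular, or not nearly radial, at $\theta_0$. Then there is a continuous loss function $\ell$ such that, for i.i.d. standard normal variables $\xi_i$, the functions*
$$F_n(\theta):=n^{-1}\sum_{i=1}^n\ell(\xi_i,\theta),\qquad F(\theta):=\mathbb E\,\ell(\xi_1,\theta)$$
*satisfy assumption* (iii) *of Theorem* 3.1 *and Condition* (H), *and the following hold*:

(i) *There are globally optimal solutions $\hat\theta_n$ and locally optimal solutions $\tilde\theta_n$ of* (3.1), *both $\sqrt n$-consistent, such that $n^{1/2}(\hat\theta_n-\tilde\theta_n)$ does not tend to zero in probability.*

(ii) *If $S$ is not nearly radial at $\theta_0$, there is also a consistent local M-estimator that is not $\sqrt n$-consistent.*

PROOF. In each case we shall specify a positive definite matrix $H$, positive numbers $\varepsilon_k\to0$, points $x_k\in S\setminus\{0\}$ tending to $0$, and unit vectors $y_k\in N_S(x_k)$ converging to some $y$. Put $r_k:=\|x_k\|$. By passing to a subsequence we arrange that $r_{k+1}\le r_k/4$. Define
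$$\phi(\theta):=\langle y,\theta\rangle+\sum_k\varepsilon_k\big(r_k/2-\|\theta-x_k\|\big)_+,\qquad\ell(\xi,\theta):=\tfrac12\langle\theta,H\theta\rangle-\xi\phi(\theta).$$
The terms of the sum have disjoint supports, so the sum equals their supremum. It is therefore Lipschitz continuous, and its Lipschitz constant on the open ball of radius $s$ about $0$ is at most $\sup\{\varepsilon_k:r_k<2s\}$, which tends to zero with $s$. We have $F(\theta)=\frac12\langle\theta,H\theta\rangle$ and $F_n=F-\bar\xi_n\phi$, where $\bar\xi_n$ is the sample mean. Thus Condition (H) holds with $Z_n=n^{1/2}\bar\xi_ny$.

Let $L$ be a Lipschitz constant of $\phi$, and note that $\phi(0)=0$. The function $F_n$ is coercive, so we can take for $\hat\theta_n$ its lexicographically smallest global minimizer over $S$. From $F_n(\hat\theta_n)\le F_n(0)=0$ we get $\|\hat\theta_n\|\le C|\bar\xi_n|$ for a constant $C$. Let
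$$E_n:=\{1\le n^{1/2}\bar\xi_n\le2\}.$$
The probability of $E_n$ is positive and independent of $n$. For $\|\theta-x_k\|\le r_k/2$,
$$F_n(\theta)-F_n(x_k)\ge\langle Hx_k-\bar\xi_ny,\theta-x_k\rangle+\bar\xi_n\varepsilon_k\|\theta-x_k\|.$$
Hence $x_k$ is a strict local solution of (3.1) whenever
$$\operatorname{dist}\big(\bar\xi_ny-Hx_k,N_S(x_k)\big)<\bar\xi_n\varepsilon_k.\tag{3.5}$$

Suppose first that $S$ is not nearly radial at $0$. By Proposition 2.1(i) we can choose $x_k$ and $y_k$ so that $x_k/r_k\to u$ and $\langle y,u\rangle<0$. The matrix
$$H:=|\langle y,u\rangle|^{-1}yy^T+I_d-uu^T$$
is positive definite and satisfies $Hu=-y$. Therefore
$$\varepsilon_k:=\big(\|y-y_k\|+\|Hx_k/r_k+y_k\|+1/k\big)^{1/2}\to0.$$
On $E_n$ the vector $(\bar\xi_n+r_k)y_k$ belongs to $N_S(x_k)$, and its distance from $\bar\xi_ny-Hx_k$ is at most $(\bar\xi_n+r_k)\varepsilon_k^2$. Thus (3.5) holds on $E_n$ provided that
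$$(1+n^{1/2}r_k)\,\varepsilon_k<1.\tag{3.6}$$

Take either $a_k:=2C+1$ or $a_k:=\varepsilon_k^{-1/2}$, and let $n_k:=\lceil a_k^2/r_k^2\rceil$. Then $a_k\le n_k^{1/2}r_k\le a_k+r_k$. We can therefore restrict $k$ to an infinite set on which $n_k$ is strictly increasing and (3.6) holds with $n=n_k$. Define $\tilde\theta_n:=x_k$ if $n=n_k$ and $E_n$ occurs, and $\tilde\theta_n:=\hat\theta_n$ otherwise. This is a consistent local M-estimator. With the first choice of $a_k$ it is $\sqrt n$-consistent, and $n^{1/2}\|\tilde\theta_n-\hat\theta_n\|\ge1$ on $E_n$ for $n=n_k$. With the second choice it is not $\sqrt n$-consistent. This proves (i) and (ii) in this case.

Suppose now that $S$ is nearly radial but not Clarke regular at $0$. Then we can choose $x_k$ and $y_k$ so that $y\notin N_S(0)$. Here $x_k\ne0$ for large $k$, because $N_S(0)$ is closed. Take $H:=I_d$ and $\varepsilon_k:=\|y-y_k\|+r_k^{1/2}$. On $E_n$ the left-hand side of (3.5) is at most $\bar\xi_n\|y-y_k\|+r_k$, so (3.5) holds if $r_k<1/n$. Let $\tilde\theta_n$ be such a point $x_k$ on $E_n$, and let $\tilde\theta_n:=\hat\theta_n$ otherwise. Then $\tilde\theta_n$ is $\sqrt n$-consistent, and $n^{1/2}\|\tilde\theta_n\|<n^{-1/2}$ on $E_n$.

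There is a unit vector $h\in T_S(0)$ with $b:=\langle y,h\rangle>0$. Choose $w_i\in S\setminus\{0\}$ with $w_i\to0$ and $w_i/\|w_i\|\to h$, and put $n_i:=\lceil b^2/\|w_i\|^2\rceil$, so that $n_i^{1/2}w_i\to bh$. Since $\phi(\theta)\ge\langle y,\theta\rangle$, for $n=n_i$ we have on $E_n$
$$-2Ln^{1/2}\|\hat\theta_n\|\le nF_n(\hat\theta_n)\le nF_n(w_i)\le\tfrac12b^2-b^2+o(1).$$
Hence $n^{1/2}\|\hat\theta_n\|\ge b^2/(8L)$ on $E_n$ for $n=n_i$ and large $i$, and (i) follows. □

Thus the conclusion of Theorem 3.1 holds for all problems satisfying its assumptions (ii)–(iv) *if and only if* $S$ is Clarke regular and nearly radial at $\theta_0$. This is a statement about the whole class of criteria. The losses constructed above are nonsmooth, and their scores have covariance of rank one. For a given smooth criterion with a nondegenerate score, less may be required of $S$. The next theorem settles that case for definable sets.

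THEOREM 3.4. *Suppose that*:

(i) *$S$ is definable near $\theta_0$.*

(ii) *$F$ is twice continuously differentiable on an open neighborhood $V$ of $\theta_0$, and for some $c>0$,*
$$F(\theta)\ge F(\theta_0)+2c\|\theta-\theta_0\|^2\quad\text{for all }\theta\in S\cap V.$$

(iii) *W.p.1 the functions $F_n$ are twice continuously differentiable on $V$, and $\sup_{\theta\in V}\|\nabla^2F_n(\theta)-\nabla^2F(\theta)\|=o_p(1)$.*

(iv) *$Z_n:=-n^{1/2}\{\nabla F_n(\theta_0)-\nabla F(\theta_0)\}\Rightarrow Z$, where $Z$ has a density on $\mathbb R^d$.*

*Define $\nu$ and $\pi_j$ as in* (2.9), *with $g=\nabla F(\theta_0)$ and $H=\nabla^2F(\theta_0)$. Then there is a nonrandom neighborhood $W$ of $\theta_0$ such that, for every $\varepsilon>0$, the following holds with probability tending to one. The point $Z_n$ is generic, problem* (3.1) *has exactly $\nu(Z_n)$ locally optimal solutions in $W$, all of them are strict, and they can be numbered $\hat\theta_{n1},\hat\theta_{n2},\dots$ so that*
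$$\big\|n^{1/2}(\hat\theta_{nj}-\theta_0)-\pi_j(Z_n)\big\|\le\varepsilon,\qquad j=1,\dots,\nu(Z_n).\tag{3.7}$$

PROOF. The assertion is local, so we may assume that $S$ is definable. Taylor's formula and (ii) give (2.5). Let $W\subset V$ be an open ball about $0$, of radius at most $\delta$, on which $\|\nabla^2F-H\|\le c/4$.

We first prove a deterministic claim. Let $\bar z$ be generic, with $B$, $K$, $m$, $\nu$ and $u_j$ as in Definition 2.2. Let $t_k\downarrow0$ and $z_k\to\bar z$, and let $f_k$ be $C^2$ functions on $V$ with
$$\nabla f_k(0)=g-t_kz_k,\qquad\sup_V\|\nabla^2f_k-\nabla^2F\|\to0.$$
We claim that, for large $k$, the function $f_k$ has exactly $\nu$ local minimizers over $S$ in $W$, that they are strict, and that they have the form $t_k\{\pi_j(\bar z)+o(1)\}$, $j\le\nu$.

Put $e_k(x):=f_k(x)-f_k(0)-q(x)+t_k\langle z_k,x\rangle$. Then $\nabla e_k(0)=0$ and $\nabla^2e_k=\nabla^2f_k-H$, so $\|\nabla e_k(x)\|\le c\|x\|/2$ on $W$ for large $k$. If $x\in S\cap W$ is stationary for $f_k$, then $t_kz_k-\nabla e_k(x)-\nabla q(x)\in N_S(x)$, and (2.6) gives
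$$c\|x\|\le t_k\|z_k\|+c\|x\|/2.$$
For large $k$, all stationary points in $W$ therefore lie in $t_kU$, where $U$ is the closed ball about $0$ of radius $R:=2c^{-1}\sup_{z\in B}\|z\|$. Also $t_kU\subset W$.

Let $\rho_k(u):=t_k^{-2}e_k(t_ku)$, so that
$$G_k(u):=t_k^{-2}\{f_k(t_ku)-f_k(0)\}=q_{z_k,t_k}(u)+\rho_k(u).$$
We have $\eta_k:=\sup_U\|\nabla^2\rho_k\|\to0$ and $\sup_U\|\nabla\rho_k\|\le R\eta_k$. Thus $w_k(u):=z_k-\nabla\rho_k(u)$ tends to $\bar z$ uniformly on $U$, and lies in $B$ for large $k$. The functions $G_k$ and $q_{w_k(u),t_k}$ have the same gradient at $u$. Hence $u\in U$ is a stationary point of $G_k$ on $S_{t_k}$ iff $u\in\Sigma(w_k(u),t_k)$, that is, iff for some $j\le m$,
$$u=u_j(w_k(u),t_k).\tag{3.8}$$

By (2.8) the right-hand side of (3.8) maps $U$ into $U$, and by (b) it is Lipschitz continuous in $u$ with constant $K\eta_k$. Once $K\eta_k<1$, equation (3.8) has exactly one solution $v_{kj}\in U$ for each $j$. These solutions are distinct, since $v_{ki}=v_{kj}$ makes $u_i$ and $u_j$ agree at a point of the box, which by (a) forces $i=j$.

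For $v=v_{kj}$, the function $G_k-q_{w_k(v),t_k}=\rho_k-\langle\nabla\rho_k(v),\cdot\rangle$ has zero gradient at $v$, and its Hessian at $v$ has norm at most $\eta_k$. Consequently
$$\mu_{t_k}(q_{w_k(v),t_k},v)-\eta_k\le\mu_{t_k}(G_k,v)\le\mu_{t_k}(q_{w_k(v),t_k},v)+\eta_k.$$
Since $\eta_k<1/K$, property (c) shows that $v_{kj}$ is a strict local minimizer of $G_k$ for $j\le\nu$, and is not a local minimizer for $j>\nu$. Finally,
$$\|v_{kj}-u_j(\bar z,t_k)\|\le K\|w_k(v_{kj})-\bar z\|\to0,$$
so $v_{kj}\to\pi_j(\bar z)$ for $j\le\nu$. This proves the claim.

Now fix $\varepsilon,\beta>0$. By Proposition 2.4 and (iv), there is a compact set $Q$ of generic points with $P(Z\in\operatorname{int}Q)>1-\beta$. Hence $\liminf P(Z_n\in Q)\ge1-\beta$. There is $\eta>0$ such that the conclusion of the theorem holds for every $C^2$ realization of $F_n$ satisfying
$$n^{-1/2}<\eta,\qquad Z_n\in Q,\qquad\sup_V\|\nabla^2F_n-\nabla^2F\|<\eta.\tag{3.9}$$
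Otherwise we could find sequences $t_k$, $f_k$ and $z_k\to\bar z\in Q$ as above for which the conclusion fails. Since $\nu$ is constant and the $\pi_j$ are continuous near $\bar z$, this would contradict the claim. By (iii), the lower limit of the probability of (3.9) is at least $1-\beta$, and $\beta$ is arbitrary. □

For maximum likelihood in a smooth family with nonsingular information matrix $H$, assumptions (ii)–(iv) follow from the usual domination conditions, with $g=0$ and $Z\sim N(0,H)$. The theorem also allows $g\ne0$ and singular or indefinite $H$. Since $\nu$ and the $\pi_j$ are continuous on an open set that contains $Z$ w.p.1, it shows that the counting measure of the rescaled local solutions in $W$ converges in distribution to the measure that places a unit mass at $\pi_j(Z)$ for each $j\le\nu(Z)$.

COROLLARY 3.1. *Under the assumptions of Theorem* 3.4 *the following hold*:

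(i) *The number of local solutions of* (3.1) *in $W$ converges in distribution to the bounded random variable $\nu(Z)$.*

(ii) *The set of these solutions has diameter $o_p(n^{-1/2})$ iff $\pi_1(Z)=\dots=\pi_{\nu(Z)}(Z)$ w.p.1.*

(iii) *If $\nabla F(\theta_0)=0$, $H$ is positive definite and $S$ is nearly convex at $\theta_0$, then with probability tending to one there is exactly one local solution in $W$. In particular, any two consistent local M-estimators are then equal with probability tending to one.*

PROOF. Apply the continuous mapping theorem to $\nu(z)$ and to $\max_{i,j}\|\pi_i(z)-\pi_j(z)\|$. Together with Theorem 3.4, this gives (i) and (ii). Assertion (iii) follows from (i) and Proposition 2.5(ii). □

Assertion (i) also gives asymptotic uniqueness for the rank constraint of Example 2.3, where Clarke regularity fails. This applies to every criterion satisfying the assumptions of Theorem 3.4 with $g$ and $H$ of the form described there.

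Compared with Shapiro [(2000), Theorem 3.1], assertion (iii) removes prox-regularity. In exchange it assumes definability and a limiting density, and it gives equality with probability tending to one rather than eventually w.p.1. The density cannot be dropped. The curve $x_2=|x_1|^{3/2}$ is semialgebraic and $C^1$, hence nearly convex, but it is not prox-regular at $0$. For standard normal observations in $\mathbb R^2$, Corollary 3.1 shows that (2.1) has a single local solution near $0$ with probability tending to one. If instead the first coordinate of the observations is identically zero, the objective in (2.1) at the point $(s,|s|^{3/2})$ is
$$\overline X_2^2-2\overline X_2|s|^{3/2}+s^2+|s|^3.$$
Whenever $\overline X_2>0$ this even function is not minimized at $s=0$. Thus with probability $1/2$ there are two distinct globally optimal solutions, both within distance $2\|\overline X\|$ of the origin.
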